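\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathbf C}
\newcommand{\I}{\mathbf I}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Worst-Case SNR of Grassmannian Measurement Designs\\ at Higher Sparsity Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the lexicographic design of $m$ measurements for detecting a $k$-sparse signal in $\R^N$. Zahedi, Pezeshki and Chong showed that the optimal matrix is a uniform tight frame of minimum coherence $\mu^*$, and that its normalized worst-case signal-to-noise ratio (SNR) is at most $1-\mu^*$ for every $k\ge2$. We consider a fixed measurement budget and a large signal dimension, so that $1-\mu^*$ is small. We show that the normalized SNR is at most a constant times $(1-\mu^*)^{k-\lfloor\log_2m\rfloor-4}$. The bound holds for every design whose SNR for $2$-sparse signals is within a constant factor of the optimum. For $\log m\ll k\ll m$, its exponent is twice the sphere-packing exponent and is asymptotically sharp in this class of designs. For infinitely many $N$ we also obtain the exponent $(k-1)(1-1/m)$, which covers small $k$. The proof combines matching pursuit with an argument from the theory of Besicovitch sets.
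\end{abstract}

\end{frontmatter}

\section{Introduction}

A sparse signal can be detected from far fewer linear measurements than its dimension, provided that the measurements retain enough of its energy. When nothing is known about the locations and values of the $k$ nonzero entries, the retained energy is governed by the smallest singular value among all $k$-column submatrices of the $(m\times N)$ measurement matrix. The same quantity gives the lower half of the restricted isometry property in compressed sensing (see, e.g., \cite{FR}).

Zahedi, Pezeshki and Chong \cite{ZPC} proposed to maximize this quantity lexicographically, first for $k=1$, then for $k=2$, and so on. They solved the first two levels. The solution is a uniform tight frame of minimum coherence, that is, a best Grassmannian line packing \cite{CHS} among tight frames. For $k>2$ they gave two bounds. The upper bound does not depend on $k$, and the lower bound is negative once $N$ is large.

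Other work does not close this gap. Sarvotham and Baraniuk \cite{SB} bound the singular values of $k$-column submatrices by the zeros of a polynomial. They point out that this bound is loose for large $N$, and they derive packing and covering bounds for that regime, but only for $k=2$. For larger $k$, the usual sphere-packing argument compares combinations of $\lfloor k/2\rfloor$ columns. When $k\ll m$, it shows that the loss of an optimal packing at level $k$, in decibels, is at least about $k/2$ times its loss at level $2$. Random selection in the manner of Gilbert and Varshamov gives a loss of about $k$ times that amount. Recent results on square submatrices concern other ranges of the parameters: Gaussian matrices with $N$ proportional to $m$ in \cite{Sh}, and nearly collinear triples in the plane, which correspond to $k=m=3$, in \cite{MS}.

How fast, then, does the SNR of the lexicographic design fall as the sparsity level rises? Could an optimal packing come close to the sphere-packing bound? We show that it cannot, and that the factor $k$ is the correct one for nearly optimal packings. The next section states the results precisely.

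\section{Problem Statement and Main Contributions}

We use the model of \cite{ZPC} over the reals. In the sparsity basis, the measurement matrix is an $(m\times N)$ matrix $\C$ with $\C\C^T=\I$. Let $\B_0$ be the set of these matrices, let $\C_T$ be the submatrix with columns in $T$, and define
\[
\lambda_k(\C)=\frac Nm\,\min_{|T|=k}\lambda_{\min}(\C_T^T\C_T).
\]
With unit signal energy and unit total noise power, the worst-case SNR over $k$-sparse signals is $m\lambda_k(\C)$. Problem $(\mathrm P_k)$ is to maximize $\lambda_k$ over $\B_{k-1}$. We write $\B_k$ for its solution set and $\Lambda_k$ for its optimal value.

By Theorems 1 and 2 of \cite{ZPC}, $\B_1$ consists of the uniform tight frames, $\B_2$ consists of those whose coherence has the minimum value $\mu^*=\mu^*(N)$, and $\Lambda_2=1-\mu^*$. The upper bound in Theorem 3 of \cite{ZPC} is
\begin{equation}\label{old}
\Lambda_k\le 1-\mu^*,\qquad k>2.
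\end{equation}

Throughout, $m\ge3$ is fixed and $N$ is sufficiently large. We take $k\le m$, since $\lambda_k=0$ otherwise. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $m$ unless we say otherwise. We put
\[
r=N^{-1/(m-1)},\qquad J=\lfloor\log_2m\rfloor+2,\qquad \ell=J+2 .
\]
Lemma \ref{lem:mu} shows that $1-\mu^*$ is of order $r^2$.

\emph{Upper bounds.} We show (see Theorem \ref{thm:main}) that \eqref{old} can be replaced by
\begin{equation}\label{new}
\Lambda_k\le K(1-\mu^*)^{k-\ell}.
\end{equation}
The same bound, with another constant, holds for every uniform tight frame whose value of $\lambda_2$ is at least a fixed fraction of $\Lambda_2$. For small $k$, \eqref{new} says nothing. We therefore also show (see Theorem \ref{thm:max}) that
\[
\Lambda_k\le K(1-\mu^*)^{(k-1)(1-1/m)}
\]
whenever $N$ is the largest signal dimension at which the coherence $\mu^*(N)$ can be achieved or improved.

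\emph{Attainability.} We show (see Theorem \ref{thm:low}) that, after giving up an arbitrarily small fraction of the SNR at level $2$, one uniform tight frame achieves
\[
\lambda_k\ge c\,(1-\mu^*)^{(k-1)(m-1)/(m-k+1)}
\]
at all levels $3\le k\le m$. This exponent and the one in \eqref{new} are both $(1+o(1))k$ when $\log m\ll k\ll m$.

\section{Preliminaries}

We identify $\C\in\B_1$ with the family of its normalized columns $\phi_i=\sqrt{N/m}\,\mathbf c_i$. For any family $Y=(y_1,\dots,y_n)$ of unit vectors, $\lambda_k(Y)$ is the minimum of $\|\sum\theta_iy_i\|^2$ over $k$-sparse unit vectors $\theta$. The family is \emph{tight} if $\frac1n\sum y_iy_i^T=\I/m$. A union of tight families is tight.

Let $d(x,y)=\min\|x\pm y\|$. We say that $Y$ is \emph{$\rho$-separated} if $d(y_i,y_j)\ge\rho$ for $i\ne j$. This is equivalent to $\lambda_2(Y)\ge\rho^2/2$. We use two standard facts about the normalized measure on the unit sphere, valid for $0<\rho\le1$:
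\begin{itemize}
\item A cap of radius $\rho$ has measure between $c\rho^{m-1}$ and $K\rho^{m-1}$.
\item The points within distance $\rho$ of a subspace of dimension at most $j<m$ have measure at most $K\rho^{m-j}$.
\end{itemize}

We will need to turn a nearly tight family into a tight one. Call $Y$ \emph{$\beta$-spread} if, for every subspace $V\neq\{0\},\R^m$, at least $\beta n$ of its vectors have distance at least $\beta$ from both $V$ and $V^\perp$. The following lemma is a local form of Forster's transformation \cite{Fo}.

\begin{lem}\label{lem:tight}
For every $\beta>0$ there are constants $\epsilon_0$ and $K$, depending on $m$ and $\beta$, with the following property. Suppose $Y$ is $\beta$-spread and $\|\frac1n\sum y_iy_i^T-\I/m\|_F\le\epsilon$, where $0<\epsilon\le\epsilon_0$. Then there is a tight family $\tilde Y$ of unit vectors with $\|\tilde y_i-y_i\|\le K\epsilon$ for all $i$ and $\lambda_k(\tilde Y)\ge(1-K\epsilon)\lambda_k(Y)$ for all $k$.
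\end{lem}

{\em Proof.} See Appendix A.

\medskip
\textit{Remark 1:} Fix $\gamma>0$. In a $\gamma r$-separated family of $N$ unit vectors, the caps of radius $\gamma r/2$ are disjoint. So at most $K(\beta+\gamma r)\gamma^{1-m}N$ of the vectors lie within distance $\beta$ of any hyperplane. For small $\beta=\beta(m,\gamma)$ and large $N$ this is at most $N/4$, and the family is $\beta$-spread.

\medskip
Our main tool says that a set of positive volume acquires a large interior when about $\log_2m$ segments are added to it.

\begin{lem}\label{lem:ball}
Let $E$ be a compact subset of the unit ball of $\R^m$ with volume at least $\delta$, where $0<\delta\le1/2$. Then there are $z_1,\dots,z_J\in E$ such that
\[
E+[0,1]z_1+\dots+[0,1]z_J
\]
contains a closed ball of radius $\delta^{K}$.
\end{lem}

{\em Proof.} See Appendix B.

\medskip
\textit{Remark 2:} Lemma \ref{lem:ball} is a variant of Bourgain's theorem \cite{Bo} that a set in $\R^m$ containing a translate of every $j$-plane has positive measure when $2^{j-1}+j\ge m$. The method of proof is also his (see also Oberlin \cite{Ob}), and its Fourier step goes back to Falconer \cite{Fa}. We give a full proof because we need the directions to lie in $E$ and the radius to be polynomial in $\delta$.

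\section{Upper Bounds for the Worst-case Problem}

\subsection{Sparsity Level $k=2$}

We first check that tightness does not change the familiar order of magnitude of the best packing.

\begin{lem}\label{lem:mu}
We have $cr^2\le1-\mu^*\le Kr^2$.
\end{lem}

\begin{proof}
By the measure of caps, any $N$ unit vectors include two with $d\le Kr$. This gives the upper bound.

For the lower bound, choose $\lceil N/m\rceil$ orthonormal bases one after another. A uniformly random basis has a vector within $d$-distance $\gamma r$ of an earlier vector with probability at most $KN(\gamma r)^{m-1}=K\gamma^{m-1}$. This is less than one for small $\gamma=\gamma(m)$, so the union of the bases can be made $\gamma r$-separated. Delete fewer than $m$ vectors to leave exactly $N$. By Remark 1, Lemma \ref{lem:tight} applies with $\epsilon=K/N$. It gives a tight family with $\lambda_2\ge cr^2$.
\end{proof}

\subsection{Sparsity Level $k>2$}

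To bound $\lambda_k$ from above, we must exhibit a sparse signal that is almost invisible to the measurements. We build it by matching pursuit \cite{MZ}. We start from the difference of two close columns and repeatedly cancel most of the residual with one more column. The columns in a fixed set $T_0$ may be reused at every step.

\begin{lem}\label{lem:mp}
Let $\C\in\B_1$, let $W$ be the span of $\{\phi_i:i\in T_0\}$, and let $L\ge1$ and $\rho>0$ satisfy $L^2\rho\le1/4$. Suppose that for every $v\in\R^m$ there are an index $i$ and a number $a$ with
\begin{equation}\label{step}
|a|\le L\|v\|,\qquad \dist(v-a\phi_i,W)\le L\rho\|v\|.
\end{equation}
Suppose also that $d(\phi_p,\phi_q)\le L\rho$, where $p\notin T_0$ and $q\ne p$. Put $k_0=|T_0\cup\{p,q\}|$. Then
\[
\lambda_k(\C)\le4(L\rho)^{2(k-k_0+1)},\qquad k\ge k_0 .
\]
\end{lem}

\begin{proof}
Let $v_0=\phi_p\pm\phi_q$, with the sign chosen so that $\|v_0\|\le L\rho$. Use \eqref{step} to define
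\[
v_{s+1}=v_s-a_s\phi_{i_s}-w_s,\qquad w_s\in W,
\]
with $|a_s|\le L\|v_s\|$ and $\|v_s\|\le(L\rho)^{s+1}$. Expand each $w_s$ in the columns indexed by $T_0$. Then $v_{k-k_0}=\sum\theta_i\phi_i$, where $\theta$ has at most $k$ nonzero entries. Since $p\notin T_0$, the vectors $w_s$ do not affect $\theta_p$, and
\[
|\theta_p-1|\le\sum_s|a_s|\le2L^2\rho\le1/2 .
\]
Hence $\|\theta\|\ge1/2$, and $\lambda_k(\C)\le4\|v_{k-k_0}\|^2$.
\end{proof}

The difficulty lies in \eqref{step}. A dense packing may have holes, and the residuals, which we do not control, may fall into them. Lemma \ref{lem:ball} shows that all holes disappear modulo the span of $J+1$ suitable columns. This leads to our main result.

\begin{thm}\label{thm:main}
Let $0<\kappa\le1$, and let $\C\in\B_1$ satisfy $\lambda_2(\C)\ge\kappa(1-\mu^*)$. Then, for $N\ge N_0(m)$ and $2\le k\le m$,
\[
\lambda_k(\C)\le(2/\kappa)^{K}\,(1-\mu^*)^{\,k-\lfloor\log_2m\rfloor-4}.
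\]
In particular, the optimal value of $(\mathrm P_k)$ satisfies \eqref{new}.
\end{thm}

\begin{proof}
Since $\lambda_k\le1$, we may assume that $k>\ell$. By Lemma \ref{lem:mu}, the columns are $\rho_0$-separated with $\rho_0=c\sqrt\kappa\,r\le r$. Let
\[
E=\{ty:\ 0\le t\le1,\ \|y\|=1,\ d(y,\phi_i)\le\rho_0/3\text{ for some }i\}.
\]
The caps in this definition are disjoint, so the volume of $E$ is at least $cN\rho_0^{m-1}\ge c\kappa^{(m-1)/2}$. Every point of $E$ is within distance $r$ of some $a\phi_i$ with $|a|\le1$. We call such an $i$ an index of the point.

By Lemma \ref{lem:ball}, there are $z_1,\dots,z_J\in E$ such that $E+\sum_j[0,1]z_j$ contains a closed ball with center $x_0$ and radius $b\ge(\kappa/2)^K$. Write $x_0=e_0+\sum_jt_jz_j$ with $e_0\in E$ and $t_j\in[0,1]$. Let $T_0$ consist of one index for each of $e_0,z_1,\dots,z_J$, and let $W$ be the span of these columns. Then
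\[
|T_0|\le J+1,\qquad\dist(z_j,W)\le r,\qquad\dist(x_0,W)\le(J+1)r .
\]

Now let $v\ne0$. The point $x_0+bv/\|v\|$ lies in the ball, so it equals $e+\sum_jt_j'z_j$ with $e\in E$ and $t'_j\in[0,1]$. If $i$ is an index of $e$, then for some $|a|\le1$,
\[
\dist\bigl(bv/\|v\|-a\phi_i,\,W\bigr)\le r+Jr+(J+1)r .
\]
Multiplying by $\|v\|/b$, we obtain \eqref{step} with $\rho=r$ and any $L\ge2(J+1)/b$.

At least $N/2$ columns lie outside $T_0$, so two of them satisfy $d(\phi_p,\phi_q)\le Kr$. We can therefore choose $L$ with $1\le L\le(2/\kappa)^K$ so that \eqref{step} holds and $d(\phi_p,\phi_q)\le Lr$.

If $L^2r\le1/4$, Lemma \ref{lem:mp} applies with $k_0\le J+3=\ell+1$ and gives $\lambda_k(\C)\le4(Lr)^{2(k-\ell)}$. Otherwise, $\lambda_k(\C)\le1\le(4L^2r)^{2(k-\ell)}$. In both cases the claimed bound follows from $k\le m$ and $r^2\le K(1-\mu^*)$. Finally, $\B_k\subset\B_2$, so \eqref{new} is the case $\kappa=1$.
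\end{proof}

\textit{Remark 3:} The dependence on $\kappa$ is polynomial. Thus the exponent $k-\ell$ persists for designs that lose a factor $N^{o(1)}$ at level $2$.

\subsection{Maximal Packings and Small Sparsity Levels}

Call $N$ \emph{maximal} if $\mu^*(N')>\mu^*(N)$ for all $N'>N$. Given a large $N_1$, the largest $N$ with $\mu^*(N)\le\mu^*(N_1)$ is maximal, and it lies in $[N_1,KN_1]$ by Lemma \ref{lem:mu}. For maximal $N$, exact optimality excludes holes from a whole cap, and the term $\log_2m$ can be avoided.

\begin{thm}\label{thm:max}
If $N\ge N_0(m)$ is maximal, then for $2\le k\le m$,
\[
\Lambda_k\le KN^{-2(k-1)/m}\le K'(1-\mu^*)^{(k-1)(1-1/m)},
\]
where $K'$ also depends only on $m$.
\end{thm}

\begin{proof}
The second inequality follows from Lemma \ref{lem:mu}. For the first, let $\C\in\B_2$. Its columns are $\rho_0$-separated with $\rho_0=\sqrt{2(1-\mu^*)}\le Kr$. Put $R=N^{-1/m}$, and note that $\rho_0\le R$ for large $N$.

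Let $w_1,\dots,w_{m^2}$ be the standard basis vectors $e_i$ together with the vectors $(e_i\pm e_j)/\sqrt2$, $i<j$. The matrices $w_jw_j^T$ span the symmetric matrices and sum to $m\I$. Moreover, the $w_j$ are not all contained in $V\cup V^\perp$ for any $V\ne\{0\},\R^m$. Indeed, if they were, then some $e_i$ would lie in $V$ and some $e_j$ in $V^\perp$, and $e_i+e_j$ would lie in neither. By continuity and compactness, there is $b=b(m)\in(0,1/10)$ with two properties:
\begin{itemize}
\item For every such $V$, some $w_j$ has distance at least $3b$ from $V\cup V^\perp$.
\item For any unit vectors $v_j$ with $\|v_j-w_j\|\le b$, there are $\alpha_j\in[1/2,2]$ with $\sum_j\alpha_jv_jv_j^T=m\I$.
\end{itemize}

We claim that there are a constant $K_1$ and an index $j$ such that every unit vector within distance $b$ of $w_j$ is within distance $K_1R$ of some $\pm\phi_i$.

Suppose that this fails for a given $K_1$. Then for every $j$ there is a unit vector $v_j$ with $\|v_j-w_j\|\le b$ and $d(v_j,\phi_i)>K_1R$ for all $i$. The cap of radius $K_2R$ about $v_j$ contains a $2\rho_0$-separated set of size at least
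\[
c(K_2R/r)^{m-1}=cK_2^{m-1}/R .
\]
Fix $K_2=K_2(m)$ so that this is at least $3/R$. Select $\lceil\alpha_j/R\rceil$ of these points for each $j$, and let $Y$ be the family of all selected points.

The lines spanned by the $w_j$ are more than $3/4$ apart in the distance $d$, so for large $N$ the family $Y$ is $2\rho_0$-separated. Each cap holds at least a fraction $1/(6m^2)$ of $Y$ and lies within distance $2b$ of its $w_j$. Hence $Y$ is $\beta$-spread for some $\beta=\beta(m)$. Also,
\[
\Bigl\|\sum_{y\in Y}yy^T-\frac mR\,\I\Bigr\|_F\le K,\qquad\Bigl||Y|-\frac{m^2}R\Bigr|\le m^2 .
\]
So Lemma \ref{lem:tight} applies with $\epsilon=KR$. It gives a tight $\rho_0$-separated family, each of whose vectors is within distance $K_3R$ of some $v_j$. The constant $K_3$ does not depend on $K_1$. If $K_1=K_3+1$, the union of this family with the columns of $\C$ is tight and $\rho_0$-separated. It has more than $N$ vectors, which contradicts the maximality of $N$. This proves the claim.

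Fix $j$ as in the claim. We may change the signs of columns, so let $\|\phi_q-w_j\|\le K_1R$. For large $N$, the claim then covers every unit vector within distance $b/2$ of $\phi_q$. Take $T_0=\{q\}$ and $W=\R\phi_q$.

Any $v\in\R^m$ is congruent modulo $W$ to $tu$, where $u\perp\phi_q$ is a unit vector and $0\le t\le\|v\|$. The unit vector $\cos(b/2)\phi_q+\sin(b/2)u$ is within distance $K_1R$ of some $\pm\phi_i$. Multiplying by $t/\sin(b/2)$ gives \eqref{step} with $\rho=K_1R$ and $L=1/\sin(b/2)>3$.

Finally, apply the claim to a unit vector at distance $2\rho$ from $\phi_q$. This gives $p\neq q$ with $d(\phi_p,\phi_q)\le3\rho$. For large $N$, Lemma \ref{lem:mp} applies with $k_0=2$ and yields $\lambda_k(\C)\le4(LK_1R)^{2(k-1)}$.
\end{proof}

\section{Nearly Optimal Packings that Attain the Exponent}

We now perturb an optimal packing at random. The perturbation is small enough to preserve most of the SNR at level $2$, and it removes near dependencies at all higher levels. The exponent obtained is the usual Gilbert--Varshamov exponent. What we add is that it is compatible with tightness and with a nearly optimal packing.

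We use the Lov\'asz local lemma \cite{AS} in the following form. Consider finitely many events determined by independent random variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none of the events occurs.

\begin{thm}\label{thm:low}
Let $0<\eta<1$. For $N\ge N_0(m,\eta)$ there is $\C\in\B_1$ with $\lambda_2(\C)\ge(1-\eta)(1-\mu^*)$ and
\[
\lambda_k(\C)\ge c\,N^{-2(k-1)/(m-k+1)},\qquad3\le k\le m,
\]
where $c>0$ depends only on $m$ and $\eta$.
\end{thm}

\begin{proof}
In this proof constants may depend on $\eta$. Take a member of $\B_2$ with normalized columns $\phi_i$, and put $\rho_0=\sqrt{2(1-\mu^*)}$. Choose $\psi_i$ independently and uniformly from the cap of radius $\eta\rho_0/8$ about $\phi_i$. These caps are disjoint, and each has measure at least $c/N$ by Lemma \ref{lem:mu}. The family $\Psi=(\psi_i)$ is always $(1-\eta/4)\rho_0$-separated, so $\lambda_2(\Psi)\ge(1-\eta/2)(1-\mu^*)$.

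Let $\epsilon_k=\gamma N^{-(k-1)/(m-k+1)}$, where $0<\gamma\le1/(2\sqrt m)$ will be chosen below. For a set $T$ of size $k$, $3\le k\le m$, let $B_T$ be the event that $\|\sum_{j\in T}\theta_j\psi_j\|\le\epsilon_k$ for some unit vector $\theta$.

The largest entry of such a $\theta$ has magnitude at least $1/\sqrt m$. Since the $\psi_j$ are unit vectors, the triangle inequality shows that the second largest has magnitude at least $(1/\sqrt m-\epsilon_k)/m\ge1/(2m^{3/2})$. Thus, for any given $i\in T$, the event $B_T$ implies that some $j\in T\setminus\{i\}$ satisfies
\begin{equation}\label{near}
\dist\bigl(\psi_j,\ \mathrm{span}\{\psi_s:s\in S\}\bigr)\le2m^{3/2}\epsilon_k,
\end{equation}
where $S=T\setminus\{j\}$.

Fix $i$. There are at most $N^{k-2}$ sets $S$ of size $k-1$ that contain $i$. Fix one of them and condition on its vectors. The unit vectors satisfying \eqref{near} form a set of measure at most $K\epsilon_k^{m-k+1}$. The caps are disjoint, so the probabilities of \eqref{near}, summed over $j\notin S$, total at most $KN\epsilon_k^{m-k+1}$. Therefore
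\[
\sum_{T\ni i}\Pr(B_T)\le\sum_{k=3}^mKN^{k-1}\epsilon_k^{m-k+1}\le K\gamma .
\]
Choose $\gamma$ so that this is at most $1/(4m)$. Each event involves at most $m$ variables, so the local lemma gives a choice of $\Psi$ with $\lambda_k(\Psi)\ge\epsilon_k^2$ for all $3\le k\le m$.

The original family is tight, so $\|\frac1N\sum\psi_i\psi_i^T-\I/m\|_F\le Kr$. By Remark 1 and Lemma \ref{lem:tight}, $\Psi$ can be made tight while each $\lambda_k$ is multiplied by at least $1-Kr$. For large $N$ this proves the theorem.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:low}, together with Lemma \ref{lem:mu}, compare the losses in decibels at levels $k$ and $2$.

\begin{cor}
Fix $0<\eta<1$ and $3\le k\le m$. Let $\Lambda_k^\eta$ be the maximum of $\lambda_k(\C)$ over all $\C\in\B_1$ with $\lambda_2(\C)\ge(1-\eta)\Lambda_2$. Then
\[
k-\lfloor\log_2m\rfloor-4\le\liminf_{N\to\infty}\frac{\log\Lambda^\eta_k}{\log\Lambda_2}\le\limsup_{N\to\infty}\frac{\log\Lambda^\eta_k}{\log\Lambda_2}\le\frac{(k-1)(m-1)}{m-k+1}.
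\]
Both bounds are $(1+o(1))k$ when $k/\log m\to\infty$ and $k/m\to0$.
\end{cor}

For example, with $m=1000$ and $k=100$, the limiting ratios lie between $87$ and $110$. The bound \eqref{old} corresponds to the ratio $1$.

\section{Conclusions}

We have shown that, for a fixed measurement budget and a large signal dimension, the worst-case SNR of a Grassmannian design falls at least geometrically with the sparsity level. After about $\log_2m$ levels, each further level multiplies the upper bound by a factor of order $1-\mu^*$. For $\log m\ll k\ll m$, this determines to first order the best loss in decibels among designs that are nearly optimal for $2$-sparse signals.

The matching lower bound needs the slack $\eta>0$, and we do not prove a lower bound for the exact problem $(\mathrm P_k)$. Our constants depend on $m$, so the results do not address the range in which $N$ is polynomial in $m$. It also remains open whether the term $\log_2m$ can be removed for all $N$.

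\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:tight}.}

For a traceless symmetric matrix $B$, let $G(B)=\frac1n\sum_i\log\|e^By_i\|$. For a unit vector $y$ and $\|B\|_F\le1$, Taylor's formula gives
\[
\log\|e^By\|=y^TBy+\bigl(\|By\|^2-(y^TBy)^2\bigr)+O(\|B\|_F^3).
\]
Since $B$ is traceless, the average of the first term over $Y$ is at least $-\epsilon\|B\|_F$.

Let $b_1\le\dots\le b_m$ be the eigenvalues of $B$, and let $y(s)$ be the coordinates of $y$ in an eigenbasis. The second term equals $\sum_{s<t}y(s)^2y(t)^2(b_s-b_t)^2$. We have $b_m-b_1\ge\|B\|_F/\sqrt m$, so two consecutive eigenvalues differ by at least $m^{-3/2}\|B\|_F$. Let $V$ be spanned by the eigenvectors below this gap. Since $Y$ is $\beta$-spread, the average of the second term is at least $q\|B\|_F^2$ with $q=\beta^5/m^3$.

It follows that, if $\epsilon_0$ is small, then $G(B)>0=G(0)$ whenever $\|B\|_F=3\epsilon/q$. So $G$ has a local minimum at some $B^*$ with $\|B^*\|_F<3\epsilon/q$. Put $A=e^{B^*}$ and $\tilde y_i=Ay_i/\|Ay_i\|$.

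For every matrix $M$ of determinant one,
\[
\frac1n\sum_i\log\|My_i\|=G\bigl(\tfrac12\log(M^TM)\bigr).
\]
Hence $A$ is a local minimum of the left side among such matrices. Differentiating along $M=e^{tH}A$ gives $\sum_i\tilde y_i^TH\tilde y_i=0$ for every traceless symmetric $H$. Thus $\tilde Y$ is tight.

Finally, $\|A-\I\|\le K\epsilon$, so each vector moves by at most $K\epsilon$. The smallest singular value of any subfamily is multiplied by at least $\sigma_{\min}(A)/\sigma_{\max}(A)\ge1-K\epsilon$.\hfill$\Box$

\subsection*{B. Proof of Lemma \ref{lem:ball}.}

We write $X\lesssim Y$ for $X\le\delta^{-K}Y$. Since $\delta\le1/2$, this notation absorbs constants that depend on $m$. Let $z,z_1,\dots,z_J$ be independent and uniform on $E$. Their density is at most $1/\delta$ and is supported in the unit ball. Define
\[
A_zu(x)=\int_0^1u(x-tz)\,dt .
\]
This operator preserves integrals and nonnegativity. It does not increase supremum norms or Lipschitz constants.

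Fix a smooth probability density $\chi$ supported in the unit ball. For $n\ge0$, put
\[
\chi_n(x)=2^{nm}\chi(2^nx),\qquad f_n=1_E*\chi_n,\qquad g_n=f_{n+1}-f_n .
\]
Then $0\le f_n\le1$ and $|g_n|\le1$, and both functions are $K2^n$-Lipschitz. Let $F_n=A_{z_J}\cdots A_{z_1}f_n$. We show that the sequence $F_n$ converges uniformly at a geometric rate.

\emph{The first segment gives a small gain.} The operator $A_z$ has Fourier multiplier $\omega(z\cdot\xi)$, where $\omega(s)=\int_0^1e^{-its}dt$ is square integrable. The variable $z\cdot\xi/\|\xi\|$ has density $\lesssim1$, so $\E|\omega(z\cdot\xi)|^2\lesssim1/\|\xi\|$. Also,
\[
|\hat\chi_{n+1}(\xi)-\hat\chi_n(\xi)|^2\le\min(2,2^{-n}\|\xi\|)^2\le2^{1-n}\|\xi\| .
\]
Plancherel's theorem gives
\begin{equation}\label{smooth}
\E\int|A_{z_1}g_n|^2\lesssim2^{-n}.
\end{equation}

\emph{Each further segment squares the gain.} We claim that every continuous integrable function $u:\R^m\to[0,1]$ satisfies
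\begin{equation}\label{square}
\E\int(A_zu)^{m+2}\lesssim\Bigl(\int u\Bigr)^2 .
\end{equation}
Fix $x$ and $z$, and put $h(t)=u(x-tz)$ and $a=\int_0^1h=A_zu(x)$. Since $h\le1$, for every $t$ the integral of $h$ over $\{t'\in[0,1]:|t'-t|\ge a/4\}$ is at least $a/2$. Therefore
\[
\int_0^1\!\!\int_0^1h(t)h(t')|t-t'|^m\,dt\,dt'\ge\frac{a^{m+2}}{2\cdot4^m}.
\]
On the other hand, for $t\ne t'$,
\[
\E\int u(x-tz)u(x-t'z)\,dx=\int u(y)\,\E\,u\bigl(y+(t-t')z\bigr)\,dy\le\frac{(\int u)^2}{\delta|t-t'|^m}.
\]
Together these prove \eqref{square}.

Fix $n$. For $1\le j\le J$ put
\[
G_j=A_{z_j}\cdots A_{z_1}g_n,\qquad q_j=2(m+2)^{j-1},\qquad I_j=\int|G_j|^{q_j}.
\]
Jensen's inequality gives $|G_{j+1}|^{q_j}\le A_{z_{j+1}}(|G_j|^{q_j})$. Applying \eqref{square} to $u=|G_j|^{q_j}$, we obtain $\E[I_{j+1}\mid z_1,\dots,z_j]\lesssim I_j^2$. By concavity,
\[
\E\,I_{j+1}^{1/2^{j}}\lesssim\E\,I_j^{1/2^{j-1}} .
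\]
Let $M=2^{J-1}$, and note that $M>m$. Starting from \eqref{smooth}, we conclude that $\E\,I_J^{1/M}\lesssim2^{-n}$.

\emph{From integrals to uniform bounds.} The function $G_J=F_{n+1}-F_n$ is $K2^n$-Lipschitz and has compact support. If $s=\|G_J\|_\infty$, then $|G_J|\ge s/2$ on a ball of radius $cs2^{-n}$. Hence $s^{q_J+m}\le K2^{nm}I_J$. With $p=(q_J+m)/M\ge1$, this gives $\E s^p\lesssim2^{-n(1-m/M)}$, and so
\begin{equation}\label{unif}
\E\|F_{n+1}-F_n\|_\infty\lesssim2^{-\alpha n},\qquad\alpha=\frac{1-m/M}{p}>0 .
\end{equation}

\emph{Finding the ball.} Each $F_n$ is nonnegative, has integral at least $\delta$, and is supported in the ball of radius $J+2$. So $\max F_n\ge3\tau$, where $\tau=c\delta$. By \eqref{unif}, there is $n_0$ with $2^{n_0}\lesssim1$ such that
\[
\E\sum_{n\ge n_0}\|F_{n+1}-F_n\|_\infty\le\tau .
\]
Fix $z_1,\dots,z_J\in E$ for which the sum is at most $\tau$. Since $F_{n_0}$ is $K2^{n_0}$-Lipschitz, it is at least $2\tau$ on a closed ball of radius $c\tau2^{-n_0}\ge\delta^K$. On this ball, $F_n\ge\tau>0$ for every $n\ge n_0$.

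The support of $F_n$ lies within distance $2^{-n}$ of the compact set $E+\sum_j[0,1]z_j$. Letting $n\to\infty$ shows that this set contains the ball.\hfill$\Box$

\end{document}
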